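\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\nm}[1]{\lVert #1 \rVert}
\newcommand{\np}[1]{\lVert #1 \rVert_{\mathcal{L}^p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SE}{S^{\mathbb{E}*}}

\begin{document}

\title{Two Contractions: A Short Stability Proof for State Estimation and Feedback Optimization of Linearized Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the stability theorem of Picallo, Bolognani and D\"orfler for a Kalman filter in closed loop with a projected gradient controller. We keep their assumptions: a linearized grid, a smooth and strongly convex problem, a small descent rate, measurements of full column rank with nonsingular noise covariance, and filter covariances bounded below. We observe that every filter step contracts one fixed norm, which depends only on the sensors. This gives an elementary proof that needs no upper bound on the Riccati recursion and no stochastic Lyapunov theorem. The estimation bias decays exponentially, and the estimation and optimality errors are exponentially bounded in mean square. The remaining claim of the theorem, convergence of the set-points to the optimum for the expected loads, is proved for the noise-free loop, which is the system treated by the original argument. Finally, an explicit test case shows that this claim is false for the noisy loop, even in expectation.
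\end{abstract}

\section{Introduction}

Online feedback optimization operates a power grid by running an optimization algorithm against the physical system: each gradient step uses the present voltages, and its result is applied as the next power set-point \cite{anese}. In a distribution grid, few voltages are measured, and the measurements are noisy. The controller must then rely on a State Estimation (SE), and one has to show that the estimator and the optimizer remain stable when connected.

Picallo, Bolognani and D\"orfler address this question in \cite[Theorem~1]{picallo} for a linearized grid, a Kalman filter and a projected gradient controller. Their proof weights the estimation error by the inverse of the filter covariance, in the tradition of \cite{deyst,reif}. Since this weight changes at every step, the covariance has to be bounded above, for which they invoke uniform complete observability \cite[Lemma~7.1]{jazwinski}. They then derive a conditional drift inequality and apply a stochastic Lyapunov theorem \cite{tarn}. The later work \cite{adaptive}, on sensitivity estimation, also takes the stability of its filter from the classical theory. Another architecture with SE in the loop is analysed in \cite{guo}, where a bound on the estimation variance is assumed.

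On the other hand, there are analyses of filters that start from optimization. A Kalman update is known to be a proximal step on a least-squares cost \cite{bertsekas,akyildiz}. The contraction of such steps gives stability and error bounds for implicit filters in \cite{donker}, whose stability theorem uses a constant learning-rate matrix and the norm weighted by its inverse. For a Kalman filter this matrix is the predicted covariance, so that norm would again vary in time. The Riccati recursion is avoided for general linear systems in \cite{rawlings}, where the conclusion is asymptotic rather than exponential stability.

In this paper we weight the error by the information matrix of the measurements. This matrix is constant, and in the corresponding coordinates the error is multiplied at each step by $(I+X)^{-1}$, with $X$ symmetric and uniformly positive definite. Our contribution is the proof that results, under the assumptions of \cite{picallo}. The closed loop obeys two scalar inequalities along every sample path, and all the bounds follow by summing them. No result from filtering or stochastic stability theory is invoked. For the optimizer we claim no new idea: we use the contraction estimate of \cite{picallo}, which is standard for tracking fixed points \cite{bernstein}, and state it once so that it covers both the estimation error and the motion of the optimum.

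One of the four inequalities in \cite[Theorem~1]{picallo} cannot be proved as printed. It says that the set-points converge to the optimum for the expected loads. We prove this for the noise-free loop, and we give a counterexample for the noisy loop. We recover the other three inequalities for the noisy loop. In the printed form of the two set-point bounds, the constants must be allowed to depend on the initial errors.

Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:main} states the theorem and compares it with the original, and Section~\ref{sec:test} contains the counterexample. The complete proof of the theorem is Appendix~\ref{app:proof}.

\section{Preliminaries}\label{sec:prelim}

We write $\nm{\cdot}$ for the Euclidean norm and the induced matrix norm. For a random vector $x$ we set $\np{x}=(\E\nm{x}^p)^{1/p}$.

\subsection{Linearized Grid Model}

As in \cite{picallo}, the voltage state $V_t$ is an affine function of the controllable injections $S_t$ (denoted there by $S_{c,(t)}$):
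\begin{equation}\label{eq:grid}
V_t=B_cS_t+d_t,\qquad d_t=d_{t-1}+\omega_{l,t}.
\end{equation}
The vector $d_t$ is the flat voltage plus the contribution $B_lS_{l,(t)}$ of the loads. Its increments $\omega_{l,t}$ have mean zero and covariance $\Sigma_l$.

\subsection{Problem Setup}

Let the feasible set $\F$ be nonempty, closed and convex. Given an operating cost $f$ and a voltage penalty $g$, the linearized Optimal Power Flow is
\begin{equation}\label{eq:opt}
S^*(d)=\arg\min_{S\in\F}\; f(S)+g(B_cS+d).
\end{equation}
Under Assumption~\ref{ass:main} below the objective is strongly convex, so the minimizer exists and is unique. The instantaneous optimum is $S_t^*=S^*(d_t)$. The optimum for the expected loads is $\SE=S^*(\E d_0)$.

\subsection{Measurements}

Sensors and pseudo-measurements together deliver
\begin{equation}\label{eq:meas}
y_t=HV_t+\omega_{y,t},
\end{equation}
where $\omega_{y,t}$ has mean zero and covariance $\Sigma_y$. The noises are Gaussian in \cite{picallo}. Our proof requires them to be neither Gaussian nor independent.

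\section{State Estimation in the Optimization Loop}\label{sec:main}

\subsection{Dynamic State Estimation}

Starting from a deterministic symmetric matrix $P_0$, and with $M_t=P_{t-1}+\Sigma_l$, the Kalman filter is
\begin{equation}\label{eq:kalman}
\begin{aligned}
\hat V_t&=(I-K_tH)\big(\hat V_{t-1}+B_c(S_t-S_{t-1})\big)+K_ty_t,\\
K_t&=M_tH^T(HM_tH^T+\Sigma_y)^{-1},\\
P_t&=(I-K_tH)M_t.
\end{aligned}
\end{equation}
The gains $K_t$ are deterministic, and all $P_t$ are symmetric.

\subsection{Convergence of the Closed Loop}

The estimate is fed to the projected gradient controller
\begin{equation}\label{eq:ctrl}
S_{t+1}=\Pi_\F\big[S_t-\epsilon\big(\nabla f(S_t)+B_c^T\nabla g(\hat V_t)\big)\big],
\end{equation}
where $\Pi_\F$ is the Euclidean projection. The initial data $d_0,S_0,\hat V_0$ have finite second moments. The estimation and optimality errors are
\[
e_t=\hat V_t-V_t,\qquad \delta_t=S_t-S_t^*.
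\]
By the \emph{noise-free loop} we mean \eqref{eq:grid} and \eqref{eq:meas}--\eqref{eq:ctrl} with the same gains $K_t$, with $\omega_{l,t}=0$ and $\omega_{y,t}=0$, and with the initial data replaced by their means. Its set-points are denoted by $\bar S_t$.

\begin{ass}\label{ass:main}
We impose the conditions of \cite{picallo}:
\begin{enumerate}
\item $\nabla f$ is $L_f$-Lipschitz and $\nabla g$ is $L_g$-Lipschitz.
\item $f$ is $\eta$-strongly convex with $\eta>0$, and $g$ is convex.
\item $H$ has full column rank.
\item $\Sigma_l$ and $\Sigma_y$ are finite, and $\Sigma_y\succ0$.
\item $P_t\succeq\check\sigma I$ for some $\check\sigma>0$ and all $t\ge0$.
\end{enumerate}
\end{ass}

The information matrix $H^T\Sigma_y^{-1}H$ is then positive definite. Let $\lambda$ be its smallest eigenvalue, and define
\begin{equation*}
\begin{aligned}
W&=(H^T\Sigma_y^{-1}H)^{1/2}, & \kappa&=\nm{W}\nm{W^{-1}},\\
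L&=L_f+\nm{B_c}^2L_g, & b&=\epsilon\nm{B_c}L_g,\\
a&=(1+\check\sigma\lambda)^{-1}, & r&=\sqrt{1-2\eta\epsilon+\epsilon^2L^2}.
\end{aligned}
\end{equation*}
The number $r$ is real because $\eta\le L$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $0<\epsilon<2\eta/L^2$, so that $q=\max(a,r)\in(0,1)$. Then for all $t\ge0$ we have:
\begin{itemize}
\item Exponential convergence of the estimation bias and of the noise-free set-points:
\begin{subequations}\label{eq:mean}
\begin{align}
\nm{\E e_t}&\le\kappa a^t\nm{\E e_0},\label{eq:meanV}\\
\nm{\bar S_t-\SE}&\le r^t\nm{\bar S_0-\SE}+b\kappa\,tq^{t-1}\nm{\E e_0}.\label{eq:meanS}
\end{align}
\end{subequations}
\item Stochastic stability: for $p=1$ and $p=2$,
\begin{subequations}\label{eq:stab}
\begin{align}
\np{e_t}&\le c_V+\kappa a^t\np{e_0},\label{eq:stabV}\\
\np{\delta_t}&\le c_S+r^t\np{\delta_0}+b\kappa\,tq^{t-1}\np{e_0}.\label{eq:stabS}
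\end{align}
\end{subequations}
\end{itemize}
Here, with $D=W^{-1}H^T\Sigma_y^{-1}$, $n_l=\sqrt{\operatorname{trace}\Sigma_l}$ and $n_y=\sqrt{\operatorname{trace}\Sigma_y}$,
\[
c_V=\frac{\nm{W}n_l+\nm{D}n_y}{(1-a)\sqrt{\lambda}},\quad
c_S=\frac{b}{1-r}\Big(c_V+\frac{n_l}{1-r}\Big).
\]
\end{thm}

\subsection{Comparison with the Original Statement}

In \cite[Theorem~1]{picallo} the descent rate satisfies $\epsilon<2\eta/(L^2+\nm{B_c}^2L_g^2)$, which implies our condition. The conclusions printed there are, for suitable positive constants,
\begin{subequations}
\begin{align}
\nm{\E e_t}^2&\le C_{V,1}\mathrm{e}^{-C_{V,2}t}\nm{\E e_0}^2,\label{eq:o1}\\
\nm{S_t-\SE}&\le tC_{S,1}\mathrm{e}^{-C_{S,2}t}\nm{S_0-\SE},\label{eq:o2}\\
\E\nm{e_t}^2&\le C_V+C_{V,3}\mathrm{e}^{-C_{V,4}t}\,\E\nm{e_0}^2,\label{eq:o3}\\
\E\nm{\delta_t}&\le C_S+tC_{S,3}\mathrm{e}^{-C_{S,4}t}\,\E\nm{\delta_0}.\label{eq:o4}
\end{align}
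\end{subequations}

\emph{Estimation error.} Squaring \eqref{eq:meanV}, and \eqref{eq:stabV} with $p=2$, gives \eqref{eq:o1} and \eqref{eq:o3} with $C_{V,1}=\kappa^2$, $C_{V,3}=2\kappa^2$, $C_V=2c_V^2$ and $C_{V,2}=C_{V,4}=-2\ln a$.

\emph{Optimality error.} The bound reached in the appendix of \cite{picallo} contains a term in $e_0$, as \eqref{eq:stabS} does. To obtain the printed form, this term has to be absorbed into the constants. If $t\ge1$ and $\E\nm{\delta_0}>0$, then \eqref{eq:stabS} with $p=1$ gives \eqref{eq:o4} for any $C_S\ge c_S$, with
\[
C_{S,3}=1+\frac{b\kappa\,\E\nm{e_0}}{q\,\E\nm{\delta_0}},\qquad C_{S,4}=-\ln q.
\]
If $t=0$ or $\E\nm{\delta_0}=0$, then \eqref{eq:o4} reads $\E\nm{\delta_t}\le C_S$. These cases are covered by raising $C_S$ to the supremum over $t$ of the right side of \eqref{eq:stabS}, which is finite. The case $p=2$ strengthens \eqref{eq:o4} to a mean-square bound.

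\emph{Convergence of the set-points.} To derive \eqref{eq:o2}, the authors of \cite{picallo} remove the noise by taking expectations of the closed loop. Expectation does not commute with the nonlinear map in \eqref{eq:ctrl}, so their computation applies to the noise-free loop, where it ends in a bound of the form \eqref{eq:meanS}. Absorbing the $e_0$ term as above turns \eqref{eq:meanS} into \eqref{eq:o2} for $\bar S_t$, whenever the right side of \eqref{eq:o2} is nonzero, that is, for $t\ge1$ and $\bar S_0\ne\SE$.

If $f,g$ are quadratic and $\F$ is an affine subspace, the whole loop is affine. Then $\E S_t=\bar S_t$, and \eqref{eq:meanS} also describes the mean of the noisy loop. In general, \eqref{eq:o2} fails both for $S_t$ and for $\E S_t$, as Section~\ref{sec:test} shows.

\begin{rem}
The shorter proof does not weaken the rates. The factor $r$ is the same as in \cite{picallo}. For the squared estimation error, \cite{picallo} obtains the factor $1-\psi\check\sigma$, where $\psi$ is less than the smallest eigenvalue of
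\[
H^T(HM_tH^T+\Sigma_y)^{-1}H=(W^{-2}+M_t)^{-1}.
\]
This eigenvalue is at most $(\lambda^{-1}+\check\sigma)^{-1}$. Hence $1-\psi\check\sigma>a$, whereas our factor is $a^2$.
\end{rem}

\section{Test Case}\label{sec:test}

Stochastic gradient methods with a constant step are known to be biased when the iteration is nonlinear \cite{dieuleveut}. We exhibit a related effect in an instance of the loop that can be solved exactly. This section is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Settings}

All quantities are scalar, and $V$ is measured as a deviation from the flat voltage.
\begin{itemize}
\item Grid and sensor: $B_c=H=1$, $\Sigma_l=1$, $\Sigma_y=2$.
\item Randomness: $d_0\sim\mathcal N(0,1)$ and all the noises are independent and Gaussian.
\item Initialization: $S_0=\hat V_0=1$ and $P_0=1$. Then $K_t=1/2$ and $P_t=1$ for all $t\ge1$.
\item Optimization: $f(S)=S^2/2$, $g(V)=V^2/4$, $\F=[0,1]$ and $\epsilon=2/3$.
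\end{itemize}
Assumption~\ref{ass:main} holds, and $\epsilon$ is below the threshold of \cite{picallo}, which here equals $4/5$. The instance arises from one bus behind a unit resistance. For that grid the linearization in \cite{picallo} gives $B_c=B_l=\operatorname{diag}(1,-1)$. With the above data in each coordinate the loop decouples, and we consider the coordinate of active power and voltage magnitude.

\subsection{Results}

\begin{prop}\label{prop:counter}
In this instance $\SE=0$, while as $t\to\infty$,
\[
\E S_t\to\frac12,\qquad \E\delta_t\sim-\frac{3}{2\sqrt{2\pi}}\,t^{-3/2}.
\]
\end{prop}

\begin{IEEEproof}
Since $\hat V_t=S_t+d_t+e_t$, equations \eqref{eq:ctrl} and \eqref{eq:opt} become
\[
S_{t+1}=\Pi_\F[-(d_t+e_t)/3],\qquad S^*(d)=\Pi_\F[-d/3].
\]
In particular $\SE=0$. By \eqref{eq:kalman}, $e_t=(e_{t-1}-\omega_{l,t}+\omega_{y,t})/2$, with $e_0=-d_0$. Induction gives $\E e_t^2=1$ and $\E[e_td_t]=-1$. Therefore $d_t\sim\mathcal N(0,t+1)$ and $d_t+e_t\sim\mathcal N(0,t)$.

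Let $\Phi$ be the standard normal distribution function. Integrating tail probabilities, for $t\ge2$ we get $\E S_t=h(t-1)$ and $\E S_t^*=h(t+1)$, where
\[
h(\tau)=\int_0^1\Phi(-3u/\sqrt\tau)\,du.
\]
As $\tau\to\infty$ we have $h(\tau)\to1/2$ and
\[
\tau^{3/2}h'(\tau)=\frac32\int_0^1u\,\Phi'(-3u/\sqrt\tau)\,du\to\frac{3}{4\sqrt{2\pi}}.
\]
The mean value theorem, applied to $\E\delta_t=h(t-1)-h(t+1)$, completes the proof.
\end{IEEEproof}

Thus $\E S_t$ does not converge to $\SE$. Because $S_t$ is bounded, it does not converge to $\SE$ in probability either. Reading the left side of \eqref{eq:o2} as $\nm{\E\delta_t}$ does not rescue the inequality, since this quantity decays only polynomially.

\section{Conclusions}

Under Assumption~\ref{ass:main} and for $0<\epsilon<2\eta/L^2$, the estimator and the optimizer each contract a fixed norm. This suffices for the mean-square stability of the loop, the decay of the estimation bias, and the convergence of the noise-free set-points. With noise, the set-points track the instantaneous optimum within a bounded mean-square error, but they need not approach the optimum for the expected loads.

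The argument relies on the random-walk load model and on constant $H$ and $\Sigma_y$, all of which belong to the setting of \cite{picallo}. It does not cover measurements that are informative only over a time window, as in \cite{adaptive}.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We derive one inequality for the estimator and one for the optimizer, both valid for arbitrary values of the noises, and then we sum them.

\subsection{Contraction of the Estimator}

Subtracting $V_t$ from \eqref{eq:kalman} and using \eqref{eq:grid} and \eqref{eq:meas}, the set-points cancel:
\begin{equation}\label{eq:err}
e_t=(I-K_tH)(e_{t-1}-\omega_{l,t})+K_t\omega_{y,t}.
\end{equation}
Since $W^2=H^T\Sigma_y^{-1}H$, we have
\[
(I+M_tW^2)M_tH^T=M_tH^T\Sigma_y^{-1}(HM_tH^T+\Sigma_y).
\]
By the definition of $K_t$, this is the first of the two classical information-form identities
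\begin{align*}
(I+M_tW^2)K_t&=M_tH^T\Sigma_y^{-1},\\
(I+M_tW^2)(I-K_tH)&=I,
\end{align*}
and the second follows by multiplying the first by $H$ on the right. Now let $X_t=WM_tW$, and multiply \eqref{eq:err} on the left by $W(I+M_tW^2)=(I+X_t)W$:
\[
(I+X_t)We_t=W(e_{t-1}-\omega_{l,t})+X_tD\omega_{y,t}.
\]
The matrix $X_t$ is symmetric, and $M_t\succeq\check\sigma I$ gives $X_t\succeq\check\sigma W^2\succeq\check\sigma\lambda I$. Hence $\nm{(I+X_t)^{-1}}\le a<1$ and $\nm{(I+X_t)^{-1}X_t}\le1$, so
\begin{equation}\label{eq:stepV}
\nm{We_t}\le a\nm{We_{t-1}}+\nm{W}\nm{\omega_{l,t}}+\nm{D}\nm{\omega_{y,t}}.
\end{equation}

\subsection{Contraction of the Optimizer}

Define the gradient of the objective in \eqref{eq:opt} and the corresponding step:
\begin{align*}
G(S,d)&=\nabla f(S)+B_c^T\nabla g(B_cS+d),\\
T(S,d)&=\Pi_\F[S-\epsilon G(S,d)].
\end{align*}
Let $u=S-S'$ and $v=G(S,d)-G(S',d)$. The Lipschitz conditions give $\nm{v}\le L\nm{u}$. The objective is the sum of an $\eta$-strongly convex and a convex function of $S$, so $u^Tv\ge\eta\nm{u}^2$. Expanding the square yields $\nm{u-\epsilon v}\le r\nm{u}$. Moreover, $\epsilon G$ is $b$-Lipschitz in $d$, and the projection on a closed convex set is nonexpansive. Therefore
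\begin{equation}\label{eq:T}
\nm{T(S,d)-T(S',d')}\le r\nm{S-S'}+b\nm{d-d'}.
\end{equation}
The controller \eqref{eq:ctrl} reads $S_t=T(S_{t-1},d_{t-1}+e_{t-1})$, and the first-order optimality condition of \eqref{eq:opt} reads $S_t^*=T(S_t^*,d_t)$. Thus \eqref{eq:T} gives
\begin{align*}
\nm{S_t-S_{t-1}^*}&\le r\nm{\delta_{t-1}}+b\nm{e_{t-1}},\\
\nm{S_t^*-S_{t-1}^*}&\le r\nm{S_t^*-S_{t-1}^*}+b\nm{\omega_{l,t}}.
\end{align*}
Solving the second inequality for its left side and adding it to the first, we obtain
\begin{equation}\label{eq:stepS}
\nm{\delta_t}\le r\nm{\delta_{t-1}}+b\nm{e_{t-1}}+\frac{b}{1-r}\nm{\omega_{l,t}}.
\end{equation}

\subsection{Proof of \eqref{eq:stab} and \eqref{eq:mean}}

By the triangle inequality in $\mathcal L^p$, both \eqref{eq:stepV} and \eqref{eq:stepS} remain true when the random vectors are measured in $\np{\cdot}$. For $p\in\{1,2\}$ we have $\np{\omega_{l,t}}\le n_l$ and $\np{\omega_{y,t}}\le n_y$. Iterating \eqref{eq:stepV} gives
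\[
\np{We_t}\le a^t\nm{W}\np{e_0}+\frac{\nm{W}n_l+\nm{D}n_y}{1-a},
\]
and multiplying by $\nm{W^{-1}}=\lambda^{-1/2}$ proves \eqref{eq:stabV}. Iterating \eqref{eq:stepS} and inserting \eqref{eq:stabV} gives
\begin{multline*}
\np{\delta_t}\le r^t\np{\delta_0}\\
+b\sum_{k=0}^{t-1}r^{t-1-k}\Big(\kappa a^k\np{e_0}+c_V+\frac{n_l}{1-r}\Big).
\end{multline*}
Since $r^{t-1-k}a^k\le q^{t-1}$ and $\sum_{j\ge0}r^j=1/(1-r)$, this proves \eqref{eq:stabS}.

Finally, \eqref{eq:stepV} and \eqref{eq:stepS} also hold for the noise-free loop, so that loop satisfies \eqref{eq:stab} with $c_V$ and $c_S$ replaced by $0$. Its optimum is $\SE$ at all times. Its estimation error is $\E e_t$, because \eqref{eq:err} is linear with deterministic coefficients and the noises have mean zero. This proves \eqref{eq:mean}. \hfill$\blacksquare$

\end{document}
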